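\documentclass{article}
\usepackage{times,a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bgamma}{\bar\gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}

\title{The late-stage dynamics of one-pass SGD on homogeneous neural networks: margin maximization and the regularity of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

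\begin{document}
\maketitle

\begin{abstract}
We study constant step stochastic subgradient descent (SGD) on homogeneous networks with $\ReLU$-type activations, when every iteration uses fresh samples and the support of the data is already classified with a positive margin. On a finite training set, the limit directions are critical points of the margin, whatever the frequencies of the samples. We show that on a continuum of data this is decided by the regularity of the density. The normalized margin converges under a very weak condition on the distribution. If the density is continuous and positive on a tame support, every limit direction is a critical point of the margin. If it is moreover Dini continuous, the direction converges. Neither regularity condition can be dropped. A jump of the density can stop SGD at a direction where the margin is smooth and has a nonzero gradient. For every $a<1$, a density with modulus of continuity $|\log r|^{-a}$ can make the direction rotate forever, which is impossible for $a>1$. Our main tool is an approximate chain rule for conservative fields that can be integrated against an arbitrary measure.
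\end{abstract}

\section{Introduction}

A network that already classifies its data correctly keeps changing under gradient training, and its \emph{implicit bias} describes where it goes. The best understood case is that of homogeneous networks, for which $\Phi(x;cw)=c^L\Phi(x;w)$ for all $c>0$. On a finite training set, gradient flow converges in direction to a KKT point of the max-margin problem \citep{LL,JT}. \citet{SS} showed that the limit directions of constant step SGD on nonsmooth networks are KKT points too. They view the normalized iterates as a discretized ascent of the margin. The ascent follows a \emph{conservative field}, the convex hull of the subgradients of the worst samples, which they note may exceed the Clarke subgradient of the margin.

These results concern finitely many samples, each visited infinitely often. If the data arrive as a stream, or are randomly augmented, no sample is seen twice. The objective and the margin are then
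\[
\cL(w)=\int l(y\Phi(x;w))\,P(dx,dy),\qquad \sm(w)=\min_{(x,y)\in\operatorname{supp}P}y\Phi(x;w).
\]
Does SGD still find a critical point of $\sm$? The finite theory suggests that it does, and that the density of $P$ plays no role, since the KKT conditions ignore the frequencies of the samples.

Two things break. First, $\cL$ need not be definable in an o-minimal structure, so Sard's theorem and the {\L}ojasiewicz inequality are not available for it. Second, \emph{the field built from the worst samples is no longer conservative}. The worst input of a $\ReLU$ network can lie on a kink and move with it. For instance, $\min_z(|s-z|+f(s))=f(s)$, but the subgradients in $s$ at the worst input $z=s$ fill $f'(s)+[-1,1]$. Every point where $|f'|\le1$ then satisfies the usual KKT condition. The subgradient that SGD actually follows is set by the mass of the data on the two sides of the kink.

\paragraph{Main contributions} We answer the question for the exponential and logistic losses, any depth, any batch size and any constant step-size. Write $u_k=w_k/\norm{w_k}$.
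\begin{itemize}
\item[1.] Assume only that small balls in the support have mass not much less than $\exp(-\exp(1/r))$. Then one iterate with positive normalized margin and large norm starts the late stage with high probability. In the late stage, $\sm(u_k)$ converges and $\cL(w_k)=k^{-1+o(1)}$ (Theorem~\ref{thm:general}).
\item[2.] If the density is continuous (Assumption~\ref{hyp:density}), the limit directions satisfy a KKT condition in the weights \emph{and in the inputs}. The limit margin lies in a finite set that does not depend on the density. If the density is Dini continuous, $(u_k)$ converges (Theorem~\ref{thm:main}).
\item[3.] Both conclusions fail under less regularity, already for a convolutional network with one filter. A jump of the density can make any direction of an arc the limit, although the margin has no critical point on that arc. On the scale of moduli $|\log r|^{-a}$, the threshold for directional convergence is $a=1$ (Theorem~\ref{thm:sharp}).
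\end{itemize}
For smooth networks these failures do not occur (Remark~\ref{rmk:smooth}).

The proofs replace Sard's theorem by a quantitative ascent inequality. Its error is only a negative power of the \emph{logarithm} of the inverse effective step-size. This suffices because the late stage runs on the clock $\log\log k$, on which such an error decays exponentially.

\paragraph{Organization of the paper} Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:prelim} collects the facts we use. The setting is in Section~\ref{sec:setting} and the results are in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the ascent inequality. The three theorems are derived from it in the appendices.

\section{Related works}\label{sec:rw}

\paragraph{Finite training sets} Convergence to the max-margin direction was proved for linear predictors by \citet{Soudry}, and for constant step SGD by \citet{Nacson}. For homogeneous networks, the closest works are \citet{LL}, \citet{JT} and \citet{SS}. We borrow from the last one the effective step-size and the use of the margin as a Lyapunov function. \citet{CB} treat infinitely wide two-layer networks, and \citet{VSS} show that KKT points need not be local maxima. Recent extensions concern non-homogeneous networks \citep{Cai} and other optimizers \citep{GV}. Finite training sets are a special case of our setting, in which the regularity assumptions are void. Our subject is the continuum.

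\paragraph{Subgradient methods} The usual analysis combines differential inclusions with a Sard property \citep{BHS,DDKL}, without which convergence can fail \citep{RZ}. For objectives given as expectations, \citet{BLP} obtain this property when the density is itself tame, and describe only the essential accumulation points otherwise. \citet{LS} and \citet{CS} prove convergence of the iterates for a semialgebraic objective and steps of order $1/k$. They stratify the objective, which we cannot do. \citet{Li} constructs a nonminimizing Clarke critical point that attracts the discrete method. The attractor in Theorem~\ref{thm:sharp} is not Clarke critical for the margin, and it is created by the distribution.

\paragraph{Minima over a continuum} The field~\eqref{eq:Dbar} below is a constrained form of the parametric optimality formula of \citet{Pauwels}, who proved that formula conservative. Algorithms based on it must compute a worst input together with a suitable subgradient. We show that sampling from a continuous density does both. \citet{LZ} study the implicit bias of adversarial training, where perturbed inputs are computed explicitly. The pinning in Theorem~\ref{thm:sharp} is akin to that of gradient flows in wiggly energies \citep{ACJ}. Spirals are a classical source of non-convergence, and \citet{LL} build one into a non-definable model. Our network is semialgebraic and the spiral is in the density.

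\section{Preliminaries}\label{sec:prelim}

We write $B(x,r)$ for closed balls and $\Pi_uv=v-\ip{v}{u}u$ for $u\in\Sph$. The letters $c,C$ denote positive constants that may change between occurrences.

\paragraph{Semialgebraic functions.} A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. By Carath\'eodory's theorem this includes convex hulls. We use three standard facts \citep{BCR,vdD}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S:choice} A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
\item\label{S:mono} Let $f_\pi(t)\in\R$, $t\in[0,1]$, be semialgebraic in $(\pi,t)$. There is $N$ such that, for each $\pi$, removing at most $N$ points cuts $[0,1]$ into intervals on which $f_\pi$ is $C^1$ and monotone.
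\item\label{S:puiseux} If $f:(0,1)\to\R$ is bounded and semialgebraic, there is $\kappa\in(0,1)$ such that $|f(r)-f(0^+)|\le Cr^\kappa$ and $|f'(r)|\le Cr^{\kappa-1}$ for small $r$.
\end{enumerate}

\paragraph{Conservative set-valued fields.} Following \citet{BP}, a locally bounded map $D$ with closed graph and nonempty values is \emph{conservative} for a locally Lipschitz $f$ if, along every absolutely continuous curve $x$ and for almost every $t$,
\[
\tfrac{d}{dt}f(x(t))=\ip{v}{\dot x(t)}\quad\text{for all }v\in D(x(t)).
\]
In this case $D=\{\nabla f\}$ almost everywhere, and $\conv D$ is conservative. For a $\ReLU$ network, the outputs of backpropagation, with each derivative at a kink ranging over $[0,1]$, form a semialgebraic conservative field \citep{BP}.

\section{Problem setting}\label{sec:setting}

Let $P$ be a probability measure on $\R^q$ with compact support $Z$. For $w\in\R^d$ set
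\[
\cL(w)=\int l(p(w,z))\,P(dz),\qquad \sm(w)=\min_{z\in Z}p(w,z).
\]
For classification, $z=(x,y)$ and $p(w,z)=y\Phi(x;w)$. More generally, $z$ can be a latent variable from which the sample is produced by a Lipschitz semialgebraic map.

\begin{assumption}\label{hyp:model}
The loss is $l(x)=e^{-x}$ or $l(x)=\log(1+e^{-x})$. The function $p:\R^d\times\R^q\to\R$ is locally Lipschitz and semialgebraic, and is positively $L$-homogeneous in $w$ for an integer $L\ge1$.
\end{assumption}

\begin{assumption}\label{hyp:field}
$D:\R^d\times\R^q\rightrightarrows\R^d\times\R^q$ is a convex-valued semialgebraic conservative field for $p$. Its projection $D_w$ on $\R^d$ satisfies $D_w(cw,z)=c^{L-1}D_w(w,z)$ for $c>0$. The map $\sa$ is a Borel selection of $D_w$.
\end{assumption}

The chain rule along rays gives Euler's identity: $\ip{v}{w}=Lp(w,z)$ for $v\in D_w(w,z)$. Fix $\gamma>0$ and i.i.d.\ random probability measures $P_k$ with mean $P$. We study
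\begin{equation}\label{eq:sgd}\tag{SGD}
w_{k+1}=w_k-\gamma\int l'(p(w_k,z))\,\sa(w_k,z)\,P_k(dz).
\end{equation}
This is one-pass SGD if $P_k$ is the empirical measure of a fresh batch, and population gradient descent if $P_k=P$. With $u_k=w_k/\norm{w_k}$ (and $u_k=0$ if $w_k=0$), the late stage is the event
\[
\cE=[\liminf\sm(u_k)>0].
\]
We consider two conditions on the data.

\begin{assumption}\label{hyp:mass}
The function $\mu(r)=\inf_{z\in Z}P(B(z,r))$ satisfies $\int_0^1\log\log(e/\mu(r))\,dr<\infty$.
\end{assumption}

\begin{assumption}\label{hyp:density}
$Z$ is a finite disjoint union of compact convex semialgebraic sets, called its components. On each component, $P$ has a positive continuous density $\varrho$ with respect to the Lebesgue measure of the affine hull.
\end{assumption}

Under Assumption~\ref{hyp:density}, $Z(z)$ is the component containing $z$, and
\[
\omega(r)=\sup\{|\varrho(z)-\varrho(z')|:z\in Z,\ z'\in Z(z),\ \norm{z-z'}\le r\}.
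\]

\paragraph{On Assumptions~\ref{hyp:model} and~\ref{hyp:field}.} They hold for bias-free fully connected and convolutional $\ReLU$ networks, with $D$ the convexified backpropagation field in $(w,z)$. The $z$-part of $D$ appears only in the analysis.

\paragraph{On Assumption~\ref{hyp:mass}.} The support may be fractal and $P$ need not have a density. It is enough that $\mu(r)\ge\exp(-\exp(r^{-a}))$ for small $r$ and some $a<1$.

\paragraph{On Assumption~\ref{hyp:density}.} It gives $\mu(r)\ge cr^q$, hence Assumption~\ref{hyp:mass}. The density need not be definable. Components may have any dimension, and points correspond to finite training sets. Overlapping mixtures are covered by adding the mixture index as a coordinate of $z$.

\section{Main results}\label{sec:main}

For $u\in\Sph$ and $\beta>0$, define the soft margin, its gap to the margin, and the Gibbs measure:
\[
\sm_\beta(u)=-\frac1\beta\log\int e^{-\beta p(u,z)}P(dz),\quad G(\beta)=\max_{\Sph}(\sm_\beta-\sm),\quad \lambda_{u,\beta}(dz)=e^{\beta(\sm_\beta(u)-p(u,z))}P(dz).
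\]
Let $\epsilon(\beta)=G(\beta)+\beta^{-1/3}$. Along the iterates, put $\beta_k=\norm{w_k}^L$, $\lambda_k=\lambda_{u_k,\beta_k}$ and $v_k(z)=\sa(w_k,z)/\norm{w_k}^{L-1}\in D_w(u_k,z)$, and
\[
\bar v_k=\int v_k\,d\lambda_k,\quad \bar p_k=\int p(u_k,\cdot)\,d\lambda_k,\quad g_k=\Pi_{u_k}\bar v_k,\quad \bgamma_k=\gamma\norm{w_k}^{L-2}e^{-\beta_k\sm_{\beta_k}(u_k)}.
\]
By Euler's identity, $\bar v_k=g_k+L\bar p_ku_k$. The effective time is $\tau_k=\sum_{i<k}\bgamma_i$. For $t\in[\tau_k,\tau_{k+1})$ we write $u(t)=u_k$, and likewise for the other sequences. We call $[j,j+1]$ the $j$-th \emph{epoch}, and set $b_j=\beta(j)$ and $Y=(u,\log\beta)$.

\begin{proposition}\label{prop:key}
Let Assumptions~\ref{hyp:model}--\ref{hyp:mass} hold and let $\varepsilon>0$. There are $R,c,C>0$ such that, if $\sm(u_0)\ge2\varepsilon$ and $\beta_0\ge R$, the following holds with probability at least $1-Ce^{-c\beta_0}$. The sequence $(\beta_k)$ increases, $\tau_k\to\infty$, $\sm(u_k)\ge\varepsilon$ for all $k$, and for every $j$:
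\begin{enumerate}
\item We have $e^cb_j\le b_{j+1}\le Cb_j$, and for $j\le t\le t'\le j+1$,
\begin{equation}\label{eq:track}
\Big\|Y(t')-Y(t)-\int_t^{t'}(g,L^2\bar p)\Big\|\le e^{-cb_j}.
\end{equation}
\item The epoch can be cut into intervals $I$ of equal length $H_j\le b_j^{-2}$ such that, with $V_I=H_j^{-1}\int_Ig$, for $j\le t\le t'\le j+1$,
\begin{equation}\label{eq:ascent}
\sm(u(t'))\ge\sm(u(t))+\sum_{I\subset[t,t']}H_j\norm{V_I}^2-C\epsilon(b_j).
\end{equation}
\end{enumerate}
\end{proposition}

The errors $\epsilon(b_j)$ are summable (Lemma~\ref{lm:soft}). The direct analogue of the field of \citet{SS} is
\[
\hat D(w)=\conv\{v\in D_w(w,z):z\in Z,\ p(w,z)=\sm(w)\}.
\]

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{hyp:model}--\ref{hyp:mass} hold.
\begin{enumerate}[label=\roman*)]
\item For every $\varepsilon>0$ there are $R,c,C>0$ such that $\mathbb P(\cE)\ge1-Ce^{-c\norm{w_0}^L}$ whenever $\sm(u_0)\ge2\varepsilon$ and $\norm{w_0}^L\ge R$.
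\item From any $w_0$, almost surely on $\cE$, $\sm(u_k)$ converges to some $m_\infty>0$,
\[
\norm{w_k}^L\sim\frac{\log k}{m_\infty},\qquad\cL(w_k)=k^{-1+o(1)},
\]
and every limit point $u$ of $(u_k)$ satisfies $0\in\Pi_u\hat D(u)$.
\end{enumerate}
\end{theorem}

As noted in the introduction, the last condition can be empty of content. Under Assumption~\ref{hyp:density}, we keep only those subgradients whose $z$-part certifies that $z$ is a worst input:
\begin{equation}\label{eq:Dbar}
\bar D(w)=\conv\left\{v:\begin{array}{l}(v,\nu)\in D(w,z)\text{ for some }\nu\text{ and some }z\in Z\text{ with}\\ p(w,z)=\sm(w)\text{ and }\ip{\nu}{z'-z}\ge0\text{ for all }z'\in Z(z)\end{array}\right\}.
\end{equation}
The critical set is $\cZ_s=\{u\in\Sph:0\in\Pi_u\bar D(u)\}$. It does not depend on the density. For finite $Z$ it is the critical set of \citet{SS}. The next lemma shows that $\bar D$ behaves as a gradient of the margin.

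\begin{lemma}\label{lm:KL}
Let Assumptions~\ref{hyp:model}, \ref{hyp:field} and~\ref{hyp:density} hold.
\begin{enumerate}[label=\roman*)]
\item Along any semialgebraic curve $w(t)$, for all but finitely many $t$, $\frac d{dt}\sm(w(t))=\ip{v}{\dot w(t)}$ for all $v\in\bar D(w(t))$.
\item For each $m_*\in\R$ there are $\theta\in(0,1)$ and $C$ such that $|\sm(u)-m_*|^\theta\le C\norm{\Pi_uv}$ for all $u\in\Sph$ with $\sm(u)$ close enough to $m_*$ and all $v\in\bar D(u)$. In particular, $\sm(\cZ_s)$ is finite.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{hyp:model}, \ref{hyp:field} and~\ref{hyp:density} hold. Almost surely on $\cE$:
\begin{enumerate}[label=\roman*)]
\item $\dist(u_k,\cZ_s)\to0$, and $m_\infty$ belongs to the finite set $\sm(\cZ_s)$.
\item If $\int_0^1\omega(r)\,dr/r<\infty$, then $(u_k)$ converges to a point of $\cZ_s$.
\end{enumerate}
\end{theorem}

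For example, suppose that each input of a finite training set is perturbed by fresh uniform noise in an $\ell_2$ or $\ell_\infty$ ball. On $\cE$, SGD then converges in direction to a critical point of the \emph{adversarial} margin $\min_i\min_\delta y_i\Phi(x_i+\delta;w)$, although no adversarial example is ever computed.

We turn to sharpness. Take one filter $w\in\R^{q+1}$ and sum pooling, $\Phi(x;w)=\sum_j\ReLU(\ip{w}{x^{(j)}})$. Let $Z=[-2,2]^q$, and let $h$ be a smooth semialgebraic function with $h>0$ and $\norm{\nabla h}\le1/2$ on $Z$. The sample indexed by $z$ has label $+1$ and patches $(h(z),0)$ and $\pm(-z_i,e_i)$, $i\le q$. On the open cone $\mathcal C$ of the vectors $w=\alpha(1,s)$ with $\alpha>0$ and $s\in(-2,2)^q$,
\begin{equation}\label{eq:cnn}
p(w,z)=\alpha\big(\norm{s-z}_1+h(z)\big),\qquad\sm(w)=\alpha h(s).
\end{equation}
The margin is smooth on $\mathcal C$. The worst input is $z=s$, where $D$ consists of the pairs
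\[
v=(h(s)-\ip{s}{\varsigma},\varsigma),\qquad\nu=\alpha(\nabla h(s)-\varsigma),\qquad\varsigma\in[-1,1]^q.
\]
The constraint in~\eqref{eq:Dbar} forces $\nu=0$, so $\bar D=\{\nabla\sm\}$ on $\mathcal C$. If $q=1$ and $h\equiv\eta\in(0,1]$, then $\sm$ is linear on $\mathcal C$ and $\cZ_s\cap\mathcal C=\{(1,0)\}$. In contrast, the choice $\varsigma=\eta s/(1+s^2)$ shows that $0\in\Pi_u\hat D(u)$ at \emph{every} direction of $\mathcal C$.

\begin{theorem}\label{thm:sharp}
Consider the network~\eqref{eq:cnn}, trained by backpropagation with either loss, any step-size and any batch size.
\begin{enumerate}[label=\roman*)]
\item Let $q=1$, $h\equiv\eta\in(0,1]$ and $0<s_*<s_0<2$. Let the density be positive and continuous on $Z$, except for a jump at $s_*$ whose left and right limits $\varrho_-,\varrho_+>0$ satisfy
\begin{equation}\label{eq:jump}
\frac{\varrho_--\varrho_+}{\varrho_-+\varrho_+}>\frac{\eta s_*}{1+s_*^2}.
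\end{equation}
Start from $w_0=\alpha_0(1,s_0)$. With probability tending to one as $\alpha_0\to\infty$, the event $\cE$ holds and $u_k\to(1,s_*)/\sqrt{1+s_*^2}$. At this point $\sm_{|\Sph}$ is smooth and its gradient is nonzero.
\item Let $q=2$ and $a\in(0,1)$. There are a function $h$ and a positive density with $\omega(r)=O(|\log r|^{-a})$ such that the following holds. For each $\delta>0$ there is a nonempty open set of initial points from which, with probability at least $1-\delta$, the event $\cE$ holds and the limit points of $(u_k)$ form a circle.
\end{enumerate}
\end{theorem}

For small $\eta$, an arbitrarily small jump satisfies~\eqref{eq:jump}. Moving the jump produces a continuum of limit margins with the same network and the same support.

One can also regard the two sides of the jump as separate components. Theorem~\ref{thm:main} then applies, with a field $\bar D$ that is larger on the ray $s=s_*$. The gap between conservative and Clarke critical points of the margin is therefore not an artifact of the analysis, since SGD can converge to a point in that gap.

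\begin{remark}\label{rmk:smooth}
If $p$ is $C^1$ and $D=\{\nabla p\}$, both conclusions of Theorem~\ref{thm:main} hold for every measurable density bounded away from zero (see Appendix~\ref{app:main}). The failures in Theorem~\ref{thm:sharp} are thus caused by the kinks.
\end{remark}

We do not settle the endpoint $a=1$. As in the finite theory, we also do not claim that the late stage is reached from an arbitrary initialization.

\section{Proof of Proposition~\ref{prop:key}}\label{sec:proof}

We first control the soft margin.

\begin{lemma}\label{lm:soft}
Let $\bar p=\int p(u,\cdot)\,d\lambda_{u,\beta}$. Then $\sm(u)\le\bar p\le\sm_\beta(u)$ and $\beta\,\partial_\beta\sm_\beta(u)\in[-G(\beta),0]$, and $G$ is nonincreasing. Under Assumption~\ref{hyp:mass}, for every $c>0$, $\sum_{j\ge0}\epsilon(be^{cj})\to0$ as $b\to\infty$. If $\mu(r)\ge cr^q$, then $G(\beta)=O(\beta^{-1}\log\beta)$.
\end{lemma}

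\begin{proof}
The quantity $\beta(\sm_\beta-\bar p)$ is the relative entropy of $\lambda_{u,\beta}$ with respect to $P$, so it is nonnegative. Differentiation gives $\beta\,\partial_\beta\sm_\beta=\bar p-\sm_\beta$. This proves the first claims. Restricting the integral to a ball around a worst input gives
\[
G(\beta)\le Cr+\beta^{-1}\log(1/\mu(r))\quad\text{for all }r>0.
\]
The choice $r=1/\beta$ proves the last claim. Next, $\phi(r)=\log\log(e/\mu(r))$ is nonincreasing. Let $r(t)$ be the length of $\{r\in(0,1]:\phi(r)>t/2\}$. For large $t$, the display gives $G(e^t)\le Cr(t)+e^{-t/2}$. Since $\int_0^\infty r(t)\,dt=2\int_0^1\phi<\infty$, the nonincreasing function $t\mapsto\epsilon(e^t)$ is integrable at infinity.
\end{proof}

The next lemma is a chain rule along a segment, with subgradients taken anywhere in a tube around it. Its error depends only on the width of the tube and is uniform in $z$, so it can be integrated against any measure. It is a quantitative relative of the stability of conservative fields under definable limits \citep{Sch}.

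\begin{lemma}\label{lm:tube}
There is $C$ with the following property. Let $z\in Z$, let $x,W\in B(0,1)$ and let $r\in[0,1]$. Let $v:[0,1]\to\R^d$ be measurable, with $v(t)\in D_w(B(x+tW,r),z)$ for all $t$. Then
\[
p(x+W,z)-p(x,z)\ge\int_0^1\ip{v(t)}{W}\,dt-Cr.
\]
\end{lemma}

\begin{proof}
Let $z$ range over a ball containing $Z$, so that $\pi=(z,x,W,r)$ ranges over a compact semialgebraic set. By~\ref{S:choice}, there is a pair $(y_\pi(t),v_\pi(t))$, semialgebraic in $(\pi,t)$, that maximizes $\ip{v}{W}$ over the compact set
\[
\{(y,v):\norm{y}\le r,\ v\in D_w(x+tW+y,z)\}.
\]
By~\ref{S:mono}, $[0,1]$ is cut into a number of intervals, bounded independently of $\pi$, on which each coordinate of $y_\pi$ is $C^1$ and monotone. On such an interval $(t_1,t_2)$ we have $\int\norm{\dot y_\pi}\le2dr$. Conservativity gives
\[
\tfrac d{dt}\,p(x+tW+y_\pi(t),z)=\ip{v_\pi(t)}{W+\dot y_\pi(t)}\quad\text{for almost every }t.
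\]
On the sets involved, $p$ is Lipschitz and $D$ is bounded. Hence
\[
\int_{t_1}^{t_2}\ip{v_\pi}{W}\le p(x+t_2W,z)-p(x+t_1W,z)+Cr.
\]
Sum over the intervals and use $\ip{v(t)}{W}\le\ip{v_\pi(t)}{W}$.
\end{proof}

We now prove the proposition, taking $R$ large throughout. Let $\sigma=\inf\{k:\sm(u_k)<\varepsilon\}$, and let $\mathbb E_k$ denote conditioning on $P_0,\dots,P_{k-1}$.

\emph{One iteration.} For $k<\sigma$, set $\delta_k=e^{-\varepsilon\beta_k/2}$ and
\[
\Delta_k=\frac{w_{k+1}-w_k}{\norm{w_k}}=\gamma\norm{w_k}^{L-2}\int|l'(\beta_kp(u_k,z))|\,v_k(z)\,P_k(dz).
\]
Almost surely $P_k$ is carried by $Z$. Euler's identity then gives $\ip{\Delta_k}{u_k}>0$, so $\beta_{k+1}>\beta_k$. Both losses satisfy $e^{-x}(1-e^{-x})\le|l'(x)|\le e^{-x}$. Therefore
\[
\max(\norm{\Delta_k},\bgamma_k)\le\delta_k,\qquad\mathbb E_k\norm{\Delta_k}\le C\bgamma_k,\qquad\mathbb E_k\Delta_k=\bgamma_k(\bar v_k+O(\delta_k)).
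\]
Taylor's formula gives $Y_{k+1}-Y_k=(\Pi_{u_k}\Delta_k,L\ip{u_k}{\Delta_k})+O(\norm{\Delta_k}^2)$. It follows that
\begin{equation}\label{eq:onestep}
Y_{k+1}-Y_k=\bgamma_k(g_k,L^2\bar p_k)+\xi_k+O(\bgamma_k\delta_k),\qquad\mathbb E_k\xi_k=0,\quad\mathbb E_k\norm{\xi_k}^2\le C\bgamma_k\delta_k.
\end{equation}
Almost surely on $[\sigma=\infty]$ we have $\tau_k\to\infty$. Indeed, $\sum\bgamma_k<\infty$ would give $\sum\norm{\Delta_k}<\infty$ by the conditional Borel--Cantelli lemma. Then $(w_k)$ would be bounded and $\bgamma_k$ would be bounded below, a contradiction.

\emph{One epoch.} Let $k_j$ be the index with $\tau_{k_j}\le j<\tau_{k_j+1}$. It is a stopping time. Suppose that $\tau_\sigma>j$ and write $b=b_j$. The steps $\bgamma_k$ with $k_j\le k<\min(k_{j+1},\sigma)$ sum to at most $2$. Call the epoch \emph{good} if all partial sums of the $\xi_k$ over this range have norm at most $e^{-\varepsilon b/8}$. By Doob's inequality, its conditional probability of being bad is at most $Ce^{-\varepsilon b/4}$.

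On a good epoch, summing~\eqref{eq:onestep} proves~\eqref{eq:track} for $t'\le\tau_\sigma$, with error $\delta=e^{-cb}$. Since $\varepsilon\le\bar p\le C$, we get $b\le\beta(t)\le Cb$ at these times. We also get $b_{j+1}\ge e^cb$ if $\tau_\sigma>j+1$.

\emph{Choice of a scale.} The trajectory may zigzag across kinks, but it cannot do so at all scales. This is the pigeonhole principle of quantitative differentiation \citep{Dor,Jones}. Let $n=\lceil b\rceil$. Let $V^{(i)}$ be the step function obtained by averaging $g\mathbf 1_{t<\tau_\sigma}$ over the consecutive intervals of length $n^{-i}$ of the epoch. The differences $V^{(i+1)}-V^{(i)}$ are orthogonal in $L^2$, so their squared norms sum to at most $C$. At least $cb/\log b$ integers $i\ge2$ satisfy $n^{-i}\ge\sqrt\delta$. For one of them,
\[
\norm{V^{(i+1)}-V^{(i)}}_{L^1}\le C\sqrt{b^{-1}\log b}\le b^{-1/3}.
\]
Fix this $i$ and let $H=n^{-i}\in[\sqrt\delta,b^{-2}]$. For an interval $I=[t_I,t_I+H]$ of this partition with $t_I+H\le\tau_\sigma$, \eqref{eq:track} gives
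\[
r_I:=\sup_{t\in I}\norm{u(t)-u(t_I)-(t-t_I)V_I}\le\int_I\norm{V^{(i+1)}-V^{(i)}}+\frac{CH}n+\delta.
\]
There are at most $1/H$ such intervals, so $\sum_Ir_I\le Cb^{-1/3}$.

\emph{Ascent.} Fix such an $I$ and write $u=u(t_I)$, $u'=u(t_I+H)$, $\beta=\beta(t_I)$ and $\lambda=\lambda(t_I)$. Lemma~\ref{lm:tube} with $W=HV_I$ gives, for every $z\in Z$,
\[
p(u',z)-p(u,z)\ge\int_I\ip{v(t)(z)}{V_I}\,dt-Cr_I.
\]
We integrate this against $\lambda$. On $I$, the function $Y$ varies by $O(H)$, so $d\lambda(t)/d\lambda=1+O(bH)$. Moreover, $\ip{u(t)}{V_I}=O(H)$ because $g$ is orthogonal to $u$ at each time. Thus
\begin{align*}
\int(p(u',\cdot)-p(u,\cdot))\,d\lambda&\ge\int_I\ip{g(t)+L\bar p(t)u(t)}{V_I}\,dt-C(r_I+bH^2)\\
&\ge H\norm{V_I}^2-C(r_I+bH^2).
\end{align*}
Up to $O(bH^2)$, the left-hand side equals
\[
-\beta^{-1}\log\int e^{-\beta(p(u',\cdot)-p(u,\cdot))}\,d\lambda=\sm_\beta(u')-\sm_\beta(u).
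\]
By Lemma~\ref{lm:soft}, updating $\beta$ to $\beta(t_I+H)$ costs at most $CHG(b)$. So $\sm_{\beta(t)}(u(t))$ increases over $I$ by at least
\[
H\norm{V_I}^2-C\big(r_I+bH^2+HG(b)\big).
\]
Sum over $I\subset[t,t']$ and replace the soft margin by $\sm$ at both ends, at a cost $G(b)$. The incomplete intervals cost $O(H)$. This proves~\eqref{eq:ascent} on a good epoch, for $t'\le\tau_\sigma$.

\emph{Induction.} Suppose that $\tau_\sigma>j$ and that epochs $0,\dots,j$ are good. Then $b_i\ge\beta_0e^{ci}$ for $i\le j$. By~\eqref{eq:ascent} and Lemma~\ref{lm:soft}, for $t\le\min(j+1,\tau_\sigma)$,
\[
\sm(u(t))\ge2\varepsilon-C\sum_{i\ge0}\epsilon(\beta_0e^{ci})\ge\varepsilon.
\]
Hence $\tau_\sigma>j+1$. All the claims therefore hold unless there is a first bad epoch. This has probability at most $\sum_jC\exp(-\varepsilon\beta_0e^{cj}/4)\le Ce^{-c\beta_0}$.\hfill$\blacksquare$

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

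Part i) is contained in Proposition~\ref{prop:key}. We prove part ii).

\paragraph{Reduction.} On $\cE$, Euler's identity shows that $\norm{w_k}^2$ is eventually increasing. If it were bounded, its increments would be bounded below. Hence $\beta_k\to\infty$. On $[\liminf\sm(u_k)>2\varepsilon]$, the first time at which $\sm(u_k)\ge2\varepsilon$ and $\beta_k\ge R'$ is therefore finite for every $R'$. Restart the algorithm at that time. By the strong Markov property, the conclusions of Proposition~\ref{prop:key} fail with probability at most $Ce^{-cR'}$. Let $R'\to\infty$, then $\varepsilon\to0$.

It thus suffices to prove asymptotic statements for trajectories that satisfy those conclusions. The same reduction applies to Theorem~\ref{thm:main}.

\paragraph{Margin.} Since $\sum_j\epsilon(b_j)<\infty$, \eqref{eq:ascent} gives $\liminf\sm(u(t))\ge\limsup\sm(u(t))$, so the margin converges. Let $S_j^2=\sum_{I\subset[j,j+1]}H_j\norm{V_I}^2$. Then~\eqref{eq:ascent} also gives $\sum_jS_j^2<\infty$. By~\eqref{eq:track} and the Cauchy--Schwarz inequality,
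\begin{equation}\label{eq:diam}
\sup_{t\in[j,j+1]}\norm{u(t)-u(j)}\le S_j+Cb_j^{-2},\qquad\Big\|\int_j^{j+1}g\Big\|\le S_j.
\end{equation}

\paragraph{Rates.} Both $\bgamma_k$ and $\cL(w_k)$ equal $\exp(-(m_\infty+o(1))\beta_k)$. We have $k=\int_0^{\tau_k}dt/\bgamma(t)$, where $\tau_k=O(\log\beta_k)$ and $\beta$ is nondecreasing. So $\log k\le(m_\infty+o(1))\beta_k$. For the reverse bound, restrict the integral to $[\tau_k-1/\beta_k,\tau_k]$, on which $\beta(t)=\beta_k-O(1)$ by~\eqref{eq:track}. Thus $\log k\sim m_\infty\beta_k$, which gives both rates.

\paragraph{Limit points.} Let $u$ be a limit point. By~\eqref{eq:diam}, $u(t)\to u$ uniformly on a sequence of epochs. Since $\bar p(t)\le\sm(u(t))+G(\beta(t))$, on these epochs $\lambda(t)$ concentrates near the minimizers of $p(u,\cdot)$. The map $D_w$ is locally bounded with closed graph, so $\dist(\bar v(t),\hat D(u))\to0$ uniformly on them. Average over each epoch, using the convexity of $\hat D(u)$, and apply $\Pi_u$. By~\eqref{eq:diam}, $0\in\Pi_u\hat D(u)$.\hfill$\blacksquare$

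\section{The field $\bar D$}\label{app:field}

For $r\in[0,1]$ and $u\in\Sph$, let $\bar D^r(u)$ be the convex hull of the vectors $v$ for which there are $z\in Z$ and $\nu\in\R^q$ with
\begin{enumerate}[label=(\alph*)]
\item $(v,\nu)\in\conv D(B((u,z),r))$;
\item $p(u,z)\le\sm(u)+r$;
\item $\ip{\nu}{z'-z}\ge-r$ for all $z'\in Z(z)$.
\end{enumerate}
Then $\bar D^0=\bar D$ on the sphere. By Carath\'eodory's theorem, $\{(r,u,v):v\in\bar D^r(u)\}$ is compact and semialgebraic. The sets $\bar D^r(u)$ increase with $r$, and $\bar D^r(u')\subset\bar D^{Cr}(u)$ when $\norm{u-u'}\le r$ and $r$ is small.

\begin{proof}[Proof of Lemma~\ref{lm:KL}]
We adapt arguments of \citet{Pauwels} for i) and of \citet{Kur} for ii).

i) It suffices to consider the vectors that generate the convex hull~\eqref{eq:Dbar}. The set of times at which the identity fails for one of them is semialgebraic. If it is infinite, \ref{S:choice} and~\ref{S:mono} give an interval on which $w$ is $C^1$ and the failure has $C^1$ witnesses $z(t),v(t),\nu(t)$. On this interval $z(t)$ stays in one component. The function $t'\mapsto\ip{\nu(t)}{z(t')-z(t)}$ is minimal at $t'=t$, so $\ip{\nu}{\dot z}=0$. Almost everywhere, conservativity then gives $\frac d{dt}\sm(w)=\frac d{dt}p(w,z)=\ip{v}{\dot w}$, a contradiction.

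ii) For a level $t$, minimize $\norm{\Pi_uv}$ over the compact set $\{(u,v):u\in\Sph,\ \sm(u)=t,\ v\in\bar D(u)\}$. On each side of $m_*$, and close to it, this set is either always empty or never empty. In the second case, choose a semialgebraic minimizer $(u(t),v(t))$. By i) and~\ref{S:puiseux}, for $t\ne m_*$ close to $m_*$,
\[
1=\ip{v(t)}{\dot u(t)}=\ip{\Pi_{u(t)}v(t)}{\dot u(t)}\le C\norm{\Pi_{u(t)}v(t)}\,|t-m_*|^{-\theta}
\]
for some $\theta\in(0,1)$. This is the claimed inequality. It shows that the bounded set $\sm(\cZ_s)$ has no accumulation point.
\end{proof}

Continuity of the density enters only through the next lemma. An integration by parts shows that the Gibbs measure selects the subgradients that satisfy~(c).

\begin{lemma}\label{lm:ibp}
For large $\beta$, every $u\in\Sph$ and every Borel selection $v(z)\in D_w(u,z)$,
\[
\dist\Big(\int v\,d\lambda_{u,\beta},\ \bar D^{\beta^{-1/4}}(u)\Big)\le C\big(\omega(\beta^{-1/2})+\beta^{-1/4}\big).
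\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{u,\beta}$, $p=p(u,\cdot)$ and $s=\beta^{-1/2}$. By~\ref{S:choice}, there is a Borel map $\nu$ with $(v(z),\nu(z))\in D(u,z)$. Conservativity passes to affine subspaces. Hence, almost everywhere on a component, the projection of $\nu(z)$ on the directions of that component is the gradient of $p$ along it.

Take a partition of unity $(\chi_i)$ on $Z$ such that $\chi_i$ is nonzero, nonnegative, $C/s$-Lipschitz and supported in $B_i=B(z_i,s)$. Here $z_i\in Z$ and the balls $B_i$ have bounded overlap. For large $\beta$, each ball meets only one component. Let $\pi_i=\int\chi_i\,d\lambda$. Let $\lambda^i$ be the probability measure on $Z(z_i)$ proportional to $\chi_ie^{-\beta p}dz$, and let $(v_i,\nu_i)=\int(v,\nu)\,d\lambda^i$. This pair satisfies~(a) at $z_i$ with radius $s$. The measure $\chi_i\lambda/\pi_i$ has density $1+O(\omega(s))$ with respect to $\lambda^i$, so
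\[
\Big\|\int v\,d\lambda-\sum_i\pi_iv_i\Big\|\le C\omega(s).
\]

Let $d_i=\max_{z'\in Z(z_i)}\ip{\nu_i}{z_i-z'}\ge0$. It vanishes if the component is a point. Otherwise, fix $z'\in Z(z_i)$. By convexity, the Lipschitz vector field $\chi_i(z)e^{-\beta p(z)}(z-z')$ has nonnegative outward flux through the relative boundary of $Z(z_i)$. The divergence theorem gives
\[
\beta\int\chi_i\ip{\nu(z)}{z-z'}e^{-\beta p}dz\le\frac Cs\int_{B_i\cap Z}e^{-\beta p}dz.
\]
Since $\varrho$ lies between two positive constants, $d_i\le Cs+C\lambda(B_i)/(\beta s\pi_i)$. By bounded overlap, $\sum_i\pi_id_i\le Cs$. Lemma~\ref{lm:soft} also gives
\[
\sum_i\pi_i\big(p(z_i)-\sm(u)\big)\le Cs+G(\beta)\le Cs.
\]
By Markov's inequality, the indices that violate~(b) or~(c) with $r=\sqrt s$ have total weight at most $C\sqrt s$. Discard them and renormalize the other weights.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

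We keep the reduction and notation of Appendix~\ref{app:general}. Here $\epsilon(b)\le Cb^{-1/3}$.

\paragraph{Criticality.} In epoch $j$, choose an interval $I$ with $\norm{V_I}\le S_j$. Let $\hat u_j$ be the value of $u$ at its left endpoint. On $I$ we have $\norm{u(t)-\hat u_j}\le Cb_j^{-2}$. Apply Lemma~\ref{lm:ibp} at each $t\in I$ and average. By convexity, there is
\begin{equation}\label{eq:almost}
\hat v_j\in\bar D^{Cb_j^{-1/4}}(\hat u_j)\quad\text{with}\quad\norm{\Pi_{\hat u_j}\hat v_j}\le S_j+C\omega(b_j^{-1/2})+Cb_j^{-1/4}.
\end{equation}
The right-hand side tends to zero. By compactness, every limit point of $(\hat u_j)$ lies in $\cZ_s$. By~\eqref{eq:diam}, these are the limit points of $(u_k)$. Together with Lemma~\ref{lm:KL}, this proves i).

\paragraph{Convergence.} The largest distance from a point of the graph of $\bar D^r$ to the graph of $\bar D^0$ is a semialgebraic function of $r$. By compactness it tends to zero, so by~\ref{S:puiseux} it is at most a constant times a positive power of $r$. Apply Lemma~\ref{lm:KL} ii), with $m_*=m_\infty$, at a point of the graph of $\bar D^0$ nearest to $(\hat u_j,\hat v_j)$. By~\eqref{eq:almost}, there is $\kappa\in(0,\theta/3]$ such that, for large $j$,
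\begin{equation}\label{eq:KLj}
|\sm(\hat u_j)-m_\infty|^\theta\le C(S_j+\eta_j),\qquad\eta_j=\omega(b_j^{-1/2})+b_j^{-\kappa}.
\end{equation}
Since $b_j\ge b_0e^{cj}$, the Dini condition gives $\sum_j\eta_j<\infty$.

We finish with the summation argument of \citet{AB}. Let
\[
E_j=m_\infty-\sm(u(j))+C'\sum_{i\ge j}b_i^{-1/3}.
\]
For $C'$ large, \eqref{eq:ascent} gives $E_j-E_{j+1}>S_j^2$, so $E_j$ decreases strictly to zero. It also gives $E_{j+1}\le m_\infty-\sm(\hat u_j)+Cb_j^{-1/3}$. By~\eqref{eq:KLj}, $E_{j+1}^\theta\le C(S_j+\eta_j)$. Concavity of $x\mapsto x^{1-\theta}$ now yields
\[
S_{j+1}^2\le\frac{E_{j+1}^\theta}{1-\theta}\big(E_{j+1}^{1-\theta}-E_{j+2}^{1-\theta}\big),\quad\text{so}\quad S_{j+1}\le\frac{S_j+\eta_j}2+C\big(E_{j+1}^{1-\theta}-E_{j+2}^{1-\theta}\big).
\]
Summing gives $\sum_jS_j<\infty$. By~\eqref{eq:diam}, $(u_k)$ is a Cauchy sequence.\hfill$\blacksquare$

\paragraph{Proof of Remark~\ref{rmk:smooth}.} Drop~(c) from the definition of $\bar D^r$. This leaves $\bar D^0$ unchanged, because the gradient at a minimizer satisfies~(c) with $r=0$. We still have $G(\beta)=O(\beta^{-1}\log\beta)$. Lemma~\ref{lm:ibp}, without the term in $\omega$, then follows from Markov's inequality for $p(u,z)-\sm(u)$. The rest of the proof is the same.

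\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Both densities below lie between two positive constants, so Proposition~\ref{prop:key} applies. We work on its event, which is contained in $\cE$ and has probability tending to one as the initial norm grows.

\paragraph{The drift.} Write $w=\alpha(1,s)$, $N=\sqrt{1+\norm{s}^2}$ and $M(s)=h(s)/N$. Then $\beta=\alpha N$ and $\sm(u)=M(s)$. We only consider times at which $s$ lies in a fixed compact subset of $(-2,2)^q$. For a smooth function $\psi$ of $s$, let $\dot\psi$ be its derivative in the direction $g$. By~\eqref{eq:track}, on each epoch $u$ stays within $e^{-cb_j}$ of a Lipschitz curve with velocity $g$. Hence
\begin{equation}\label{eq:drift}
\psi(s(t'))-\psi(s(t))=\int_t^{t'}\dot\psi+O(e^{-c\alpha(t)}),
\end{equation}
provided that near the trajectory the first two derivatives of $\psi$ are bounded by a power of $\log\alpha$.

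The Gibbs measure has density proportional to $\varrho(z)\exp(-\alpha(\norm{s-z}_1+h(z)))$. This density lies between $c\alpha^qe^{-C\alpha\norm{z-s}}$ and $C\alpha^qe^{-\alpha\norm{z-s}/2}$. For almost every $z$, $v(z)=(h(z)-\ip{z}{\varsigma},\varsigma)$ with $\varsigma_i=\operatorname{sign}(s_i-z_i)$. The derivative of $s$ at $u$ in a direction $(v^0,v')$ is $N(v'-v^0s)$. With $\Gamma=\int\varsigma\,d\lambda$, we obtain
\begin{equation}\label{eq:sdot}
\dot s=N(I+ss^\top)\Big(\Gamma-\frac{h(s)s}{N^2}\Big)+O(1/\alpha).
\end{equation}

\paragraph{Barriers.} Suppose that $\psi$ is initially negative, with $s(0)$ at distance much greater than $\alpha(0)^{-2}$ from $\{\psi=0\}$. Let $T$ be the first time at which $\psi\ge0$, and write $\alpha=\alpha(T)$. On $[T-\alpha^{-2},T]$, the point $s$ is within $O(\alpha^{-2})$ of both $s(T)$ and $\{\psi=0\}$. It is impossible that $\dot\psi\le-1/\alpha$ throughout this interval. Indeed, \eqref{eq:drift} would then give $\psi>0$ at time $T-\alpha^{-2}$. We call this the \emph{barrier argument}.

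\subsection*{Proof of i)}

Here $\dot s=N(N^2\Gamma-\eta s)+O(1/\alpha)$ and $\Gamma=\lambda(z<s)-\lambda(z>s)$. Substitute $z=s+x/\alpha$ and let $\alpha\to\infty$. On compact subsets of $(s_*,2)$, $\Gamma\to0$ uniformly, so $\dot s\le-c$. If $|s-s_*|=O(\alpha^{-2})$, then $\Gamma\to(\varrho_--\varrho_+)/(\varrho_-+\varrho_+)$, so $\dot s\ge c$ by~\eqref{eq:jump}.

Fix $s_1\in(s_0,2)$. For large $\alpha_0$, the barrier argument applied to $s_*-s$ and $s-s_1$ keeps $s$ in $(s_*,s_1)$ forever. For each $\delta>0$, at late times $\dot s\le-c$ whenever $s\ge s_*+\delta$. By~\eqref{eq:drift}, $\limsup s\le s_*+\delta$. Hence $s\to s_*$. Finally, $M(s)=\eta/\sqrt{1+s^2}$ has a nonzero derivative at $s_*$.\hfill$\blacksquare$

\subsection*{Proof of ii)}

\paragraph{Construction.} Fix an odd $K\ge3$ with $(K-1)/(K+2)\ge a$. Let $h=NM$, where
\[
M(s)=\eta\big(1-8^{-K-1}(\norm{s}^2-1)^{K+1}\big)
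\]
and $\eta>0$ is small enough that $\norm{\nabla h}\le1/2$ on $Z$. Use polar coordinates $(1+y)(\cos\phi,\sin\phi)$, for both $s$ and $z$. The margin $M$ is maximal on the circle $y=0$. For $0<y\le1/2$, the function $f=-N\partial_yM$ satisfies $cy^K\le f\le Cy^K$.

The density has a steep ramp along a spiral that approaches this circle. For $y>0$, set
\[
\psi=\log(1/y)-\phi,\qquad\zeta(y)=\exp(-y^{-K-2}).
\]
Let $\Lambda(\cdot,\zeta)$ be the $2\pi$-periodic function that rises linearly from $0$ to $1$ on $[0,\zeta]$ and returns linearly to $0$ on $[\zeta,2\pi]$. Let $A\ge0$ be Lipschitz, equal to $y^{K-1}$ on $[0,1/4]$ and zero outside $[0,1/2]$. Define
\[
\log\varrho=A(y)\,\Lambda(\psi,\zeta(y))+\text{constant},
\]
where the first term is zero for $y\le0$. Let $\mathcal R=\{0<\psi<\zeta(y)\bmod2\pi\}$ be the ramp. For $0<y<1/2$,
\begin{equation}\label{eq:gradrho}
\nabla\log\varrho=\frac A\zeta\mathbf 1_{\mathcal R}\nabla\psi+O(1+y^{-4}\mathbf 1_{\mathcal R}),\qquad\frac cy\le\norm{\nabla\psi}\le\frac Cy.
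\end{equation}
The ramp has angular length $\zeta(y)$ on each circle. So $\nabla\varrho$ is integrable and, $\varrho$ being continuous, $\varrho\in W^{1,1}(Z)$.

To bound $\omega(r)$ for small $r$, define $y_r$ by $\zeta(y_r)=\sqrt r$. On $\{y\ge y_r\}$, the gradient of $\log\varrho$ is $O(r^{-1/2})$. On $\{y\le2y_r\}$, its oscillation is $O(y_r^{K-1})$. Every segment of length $r$ lies in one of these two sets. Hence $\omega(r)=O(|\log r|^{-(K-1)/(K+2)})$.

\paragraph{The force of the ramp.} Integration by parts in $z$, with exponentially small boundary terms, gives
\[
\Gamma=\nabla h(s)-F+O(1/\alpha),\qquad F=\frac1\alpha\int\nabla\log\varrho\,d\lambda.
\]
In particular $F$ is bounded, and~\eqref{eq:sdot} becomes $\dot s=N(I+ss^\top)(N\nabla M-F)+O(1/\alpha)$.

Suppose that $1/(2\log\alpha)\le y\le1/8$ at $s$, and let
\[
\Xi=\frac1\alpha\int_{B(s,\alpha^{-2/3})}\frac A\zeta\mathbf 1_{\mathcal R}\,d\lambda\ge0.
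\]
Since $\nabla\varrho$ is integrable, the complement of this ball contributes $O(e^{-c\alpha^{1/3}})$ to $F$. Inside it, $\nabla\psi$ varies by $O(y^{-2}\alpha^{-2/3})$. By~\eqref{eq:gradrho} and the boundedness of $F$, we get $\Xi=O(y)$ and $F=\Xi\,\nabla\psi(s)+O(\alpha^{-1/2})$. In polar coordinates,
\begin{equation}\label{eq:polar}
\dot y=N^3\Big(\frac\Xi y-f\Big)+O(\alpha^{-1/2}),\qquad\dot\phi=\frac{N\,\Xi}{(1+y)^2}+O(\alpha^{-1/2}).
\end{equation}
Define $J$ by $J(0)=0$ and $J'(y)=y(1+y)^{-2}N^{-2}$. Eliminating $\Xi$ gives
\begin{equation}\label{eq:progress}
\dot\phi-J'(y)\dot y=\frac{Nyf}{(1+y)^2}+O(\alpha^{-1/2})\ge cy^{K+1}.
\end{equation}

Suppose in addition that $|\psi(s)|\le1/\alpha$ and that $\zeta\le1/\alpha$ on $B(s,10/\alpha)$. Each circle with $|y'-y|\le y/\alpha$ then has its ramp arc inside this ball, where the density of $\lambda$ is at least $c\alpha^2$. Hence
\[
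\Xi\ge c\,\alpha^{-1}\cdot y^{K-1}\cdot\alpha^2\cdot\frac y\alpha=cy^K.
\]
If $y$ is below a small constant, $\Xi/y$ dominates $f$, and
\begin{equation}\label{eq:wall}
\dot\psi=-\dot y/y-\dot\phi\le-cy^{K-2}\le-2/\alpha.
\end{equation}

\paragraph{The trajectory never crosses the ramp.} Fix a small $y_1>0$, and then a much smaller $y_0>0$. Start in the open set
\[
0<y<y_0,\qquad-2<\psi<-1,\qquad2<y\log\alpha<3.
\]
Its points have norm at least $e^{2/y_0}$, so the event of Proposition~\ref{prop:key} has probability at least $1-\delta$. Lift $\phi$ and $\psi$ to $\R$ along the trajectory. Suppose that there is a first time $T$ at which one of the conditions
\[
y<y_1,\qquad y>1/\log\alpha,\qquad\psi<0
\]
fails. Up to time $T$, Proposition~\ref{prop:key} gives $ct-C\le\log\alpha(t)-\log\alpha(0)\le Ct+C$.

By~\eqref{eq:ascent} and Lemma~\ref{lm:soft}, $M(s(t))\ge M(s(0))-o(1)$ as $y_0\to0$. Since $M$ is strictly decreasing in $y>0$, the first condition does not fail.

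By~\eqref{eq:polar}, $\dot y\ge-Cy^K$. Applying~\eqref{eq:drift} to $y^{1-K}$ gives $1/y(t)\le1/y(0)+\sqrt{Ct+1}<\log\alpha(t)$. So the second condition does not fail.

Hence $\psi(T)\ge0$. Since $\Xi\ge0$, we have $\phi(t)\le\phi(T)+1$ for $t<T$. Therefore
\[
\log(1/y(t))<\phi(t)\le\phi(T)+1\le\log(1/y(T))+1,
\]
and $y(t)\ge y(T)/e$ on $[0,T]$. Integrate~\eqref{eq:progress} and use $\phi(0)>0$. This gives $T\le Cy(T)^{-K-1}\log(1/y(T))$. For $y_1$ small,
\[
\log\alpha(T)\le\frac{3e}{y(T)}+CT+C\le\frac12\,y(T)^{-K-2}.
\]
Thus $\zeta(y(T))\le\alpha(T)^{-2}$, so the ramp is much narrower than the Gibbs measure. The hypotheses of~\eqref{eq:wall} then hold throughout $[T-\alpha(T)^{-2},T]$. This contradicts the barrier argument, and the three conditions hold forever.

\paragraph{Conclusion.} Since $\psi<0$, we have $y>e^{-\phi}$. If $\phi$ were bounded above, $y$ would be bounded away from zero, and~\eqref{eq:progress} would force $\phi\to\infty$. So $\phi$ is unbounded. The only critical points of $M$ with $0\le y\le y_1$ lie on the circle $y=0$, and Theorem~\ref{thm:main} i) gives $y\to0$. The increments of $\phi$ tend to zero, so every point of this circle is a limit point.\hfill$\blacksquare$

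\end{document}
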